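\documentclass[11pt]{article}
\usepackage{a4wide,amsmath,amssymb,array,xspace}
\newcommand{\AW}{\textbf{AW}\xspace}
\newcommand{\ep}{\epsilon}
\newcommand{\om}{\omega}
\newcommand{\Real}{\operatorname{Re}}
\newcommand{\Imag}{\operatorname{Im}}
\newtheorem{theorem}{Theorem}
\title{\LARGE\bfseries The optimal strategy for symmetric rendezvous search on $K_3$ with overlooking}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Two players start at different vertices of $K_3$ and have no common labelling of the vertices. They follow the same randomized strategy and want to meet in the least expected number of steps. Weber proved that the Anderson--Weber strategy is optimal. He conjectured that it stays optimal if players at the same vertex overlook one another with probability $\ep$. We prove this conjecture for every $\ep<1$. The rendezvous value is $(5+\ep)/(2-2\ep)$, and when $\ep>0$ no other strategy attains it.
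\end{abstract}

\section{Symmetric rendezvous search on $K_3$ with overlooking}

Two players begin at distinct vertices, or locations, of the complete graph $K_n$. At each of the steps $1,2,\ldots$ each player chooses a location to occupy. They have no common labelling of the locations, and they must use the same randomized strategy, independently of one another. Whenever they occupy the same location they overlook each other with probability $\ep\in[0,1)$, independently of everything else; otherwise they meet. Write $T$ for the step at which they first meet. The least possible value of $ET$ is the rendezvous value.

The strategy of Anderson and Weber (1990), denoted \AW, divides time into blocks of $n-1$ steps. A player spends each block either waiting at his initial location or visiting all the others in random order. On $K_3$ he waits with probability $\frac13$, and his choices in different blocks are independent.

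The game with $\ep=0$ goes back to Alpern in 1976. Weber (2009a, 2012) proved that \AW is optimal on $K_3$, with value $\frac52$. Later work has shown that this theorem does not extend to more locations. Weber (2009b) beat \AW on $K_4$, and Cembrano, Fischer and Klimm (2026a) beat it for every $n\geq4$. Du (2026) and Cembrano, Fischer and Klimm (2026b) showed that it is not asymptotically optimal either.

Weber (2009a, Section 4, item 5) conjectured a different extension: that \AW is optimal on $K_3$ for every $\ep$. He noted that the corresponding statement for $K_2$ is easy. He also reported the observation of Fan (2009) that \AW appears to be optimal on $K_3$, with a waiting probability that does not depend on $\ep$. We know of no previous proof for any $\ep>0$.

In Section 2 we prove the conjecture for all $\ep$, and find all optimal strategies when $\ep>0$. Section 3 explains how the proof was found, and Section 4 lists some further questions.

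\section{Optimality of the Anderson--Weber strategy}

Following Weber, we place the locations on a circle and prove the lower bound even for players who agree on which way is clockwise. A player learns nothing before the meeting. So a strategy is the law of a sequence $X_1,X_2,\ldots$ in $\mathbb Z_3$, where $X_k$ is his clockwise displacement at step $k$ from his initial location. Players with no common notion of clockwise are restricted to laws that are invariant under $X\mapsto-X$. Under \AW the variables $X_1,X_3,\ldots$ are independent and uniform, and $X_{2j}=-X_{2j-1}$.

\begin{theorem}
For every overlooking probability $\ep\in[0,1)$, \AW minimizes $ET$ in the symmetric rendezvous game on $K_3$, whether or not the players have a common notion of clockwise. The rendezvous value is
\begin{equation}
w=\frac{5+\ep}{2(1-\ep)}\,.\label{value}
\end{equation}
Suppose $\ep>0$. Without a common notion of clockwise, \AW is the only optimal strategy. With one, the optimal strategies are exactly those obtained by adding a deterministic sequence to the \AW sequence $X$.
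\end{theorem}

\paragraph{Proof}
Assume $\ep>0$ until the last paragraph of the proof. Put
\[
\delta=1-\ep,\qquad r=\sqrt\ep,\qquad \om=e^{2\pi i/3},\qquad \zeta=-\bar\om=e^{i\pi/3}.
\]
Let $X$ and $X'$ be the two players' sequences. Let $d_k\in\{-1,0,1\}$ be congruent to $X_k-X'_k$ modulo 3, and put $d_0=d_{-1}=0$. We often write $\pm$ for $\pm1$. Let $N_k^\pm$ count the terms equal to $\pm1$ among $d_1,\ldots,d_k$, and set
\[
D_k=N_k^+-N_k^-,\qquad L_k=\min\{N_k^+,N_k^-\},\qquad u_k=r^{N_k^++N_k^-}=\ep^{L_k}r^{|D_k|}.
\]
The initial offset of the players is equally likely to be $1$ or $-1$, and they are together at step $k$ when $d_k$ equals this offset. Hence
\begin{equation}
P(T>k)=\tfrac12E\bigl[\ep^{N_k^+}+\ep^{N_k^-}\bigr]=E\bigl[\ep^{L_k}c_{D_k}\bigr],
\qquad\text{where } c_D=\tfrac12(1+\ep^{|D|}).\label{tail}
\end{equation}
Under \AW the pairs $(d_{2j-1},d_{2j})$ are independent and uniform on $\{(0,0),(+,-),(-,+)\}$. So $P(T>2j)=(\frac{1+2\ep}3)^j$ and $P(T>2j+1)=\frac{2+\ep}3P(T>2j)$. These probabilities sum to $w$.

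For the lower bound we use only one consequence of the players having the same strategy:
\begin{equation}
E\,\om^{\xi\cdot d}=\bigl|E\,\om^{\xi\cdot X}\bigr|^2\geq0\qquad\text{for all }\xi\in\mathbb Z_3^k.\label{pos}
\end{equation}
This is the positivity behind Weber's proof, and behind the linear programming bound of Delsarte (1973). By the \emph{coefficients} of a function of $d_1,\ldots,d_k$ we mean those in its expansion in the characters $\om^{\xi\cdot d}$.

Call $\sigma_k=(D_k;d_{k-1},d_k)$ the \emph{state} at step $k$. We shall construct a complex function $G$ and a bounded real function $V$ of the state, with $G(-\sigma)=\overline{G(\sigma)}$ and $V(-\sigma)=V(\sigma)$. Put $G_k=\ep^{L_k}G(\sigma_k)$. Define the \emph{slack} of the step $j\in\{-1,0,1\}$ from $\sigma=(D;a,b)$ to be
\begin{equation}
\Delta_j(\sigma)=c_D-\Real\bigl(G(\sigma)\om^j\bigr)+\ep'\,V(D+j;b,j)-V(\sigma),\label{slack}
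\end{equation}
where $\ep'=\ep$ if $|D+j|<|D|$, and $\ep'=1$ otherwise. Since $\Delta_j(\sigma)=\Delta_{-j}(-\sigma)$, we need only consider $D\geq0$. The functions will have three properties.
\begin{enumerate}
\item[(i)] $G_0=1$. For $k\geq1$ the coefficients of $G_k$ are nonnegative, and those with $\xi_k\in\{0,-1\}$ are positive.
\item[(ii)] $V(0;0,0)=w$, and every slack is nonnegative.
\item[(iii)] If the step $+$ is taken from a state $(1;a,+)$, then this step or one of the next two has positive slack.
\end{enumerate}

Multiply \eqref{slack} by $\ep^{L_k}$, sum along the path and take expectations. This gives
\[
\sum_{k<m}P(T>k)=w-E\bigl[\ep^{L_m}V(\sigma_m)\bigr]
+\sum_{k<m}E\Bigl[\Real\bigl(G_k\om^{d_{k+1}}\bigr)+\ep^{L_k}\Delta_{d_{k+1}}(\sigma_k)\Bigr].
\]
If $ET<\infty$ then $E\ep^{L_m}\leq2P(T>m)\to0$, and so
\begin{equation}
ET=w+\sum_{k\geq0}E\Real\bigl(G_k\om^{d_{k+1}}\bigr)+\sum_{k\geq0}E\bigl[\ep^{L_k}\Delta_{d_{k+1}}(\sigma_k)\bigr].\label{main}
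\end{equation}
Every summand is nonnegative by \eqref{pos}, (i) and (ii). Thus $ET\geq w$. Property (iii) is needed only for uniqueness.

To check (i) we shall use the following observation. For $0\leq\beta\leq\pi/3$, the function $u_ke^{-i\beta D_k}$ is a product of one-variable functions whose coefficients are $\frac13(1+2r\cos(\beta+2\pi\xi/3))$, $\xi\in\mathbb Z_3$. So its coefficients are nonnegative if
\begin{equation}
2r\cos(\pi/3-\beta)\leq1,\label{tri}
\end{equation}
and all positive if the inequality is strict. In particular all coefficients of $u_k$ are positive. The same is then true of $u_k1_{\{3\mid D_k\}}=\frac13u_k(1+\om^{D_k}+\om^{-D_k})$.

We give one construction for $r\geq\frac35$ and another for $r\leq\frac35$. Symbols introduced in either construction are local to it.

\subsection*{\boldmath $r\geq\frac35$: the functions $G$ and $V$}

Let $r=e^{-\theta}$, $s=1+r+r^2$ and $v=\delta/(2+r)$. Let $q\in(0,\frac12)$ solve $3q(1-q)=\delta$. Define angles $\alpha,\beta\in(0,\pi/3)$ and a weight $\lambda\in(0,1)$ by
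\begin{equation}
re^{-i\alpha}=1-q+q\bar\om,\qquad (1-v)e^{-i\beta}=r-v\om,\qquad 3\lambda q^2=(1-\lambda)v(1-r).\label{par}
\end{equation}
The choices of $q$ and $v$ make the moduli agree in the first two equations. We have
\begin{equation}
2r\cos(\pi/3-\alpha)=1,\qquad \sin\alpha=\frac{\sqrt3q}{2r},\qquad
\sin\beta=\frac{\sqrt3\delta}{2s},\qquad 1-\cos\beta=\frac{(1-r)^2}{2s}.\label{trig}
\end{equation}
Thus $\tan(\beta/2)=\tanh(\theta/2)/\sqrt3$, which gives $\beta\leq\theta/\sqrt3$. Also $\alpha=\arcsin(e^\theta/2)-\pi/6$ is convex in $\theta$, vanishes at $\theta=0$, and is less than $\frac12$ at $\theta=\log\frac53>\frac12$. Hence $\alpha\leq\theta$.

Put $\kappa_b=vr^{-|b|}\om^{-b}$, and take $G(D;a,b)=r^{|D|}\gamma(D,b)$, where
\[
\gamma(D,b)=\lambda e^{-i\alpha D}+(1-\lambda)\bigl[e^{-i\beta D}+\kappa_b(1-e^{-i\beta D})\bigr].
\]
By \eqref{par}, $1-\kappa_b=(1-v)r^{-|b|}e^{i\beta b}$. Therefore
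\[
G_k=\lambda u_ke^{-i\alpha D_k}+(1-\lambda)u_{k-1}\bigl[(1-v)e^{-i\beta D_{k-1}}+v\om^{-d_k}\bigr].
\]
The angle $\alpha$ satisfies \eqref{tri} with equality, and $1-2r\cos(\pi/3-\beta)=(1-r)^2(1+r)/s>0$. This proves (i).

Take $V(D;a,b)=r^D\phi(D,b)$ for $D\geq0$, where $\phi(0,b)=w$ and
\[
\phi(D,b)=\cosh\theta D-\Real\bigl(\gamma(D,b)\bar\om\bigr)+r\phi(D-1,-),\qquad D\geq1.
\]
Each value of $V$ is a bounded term plus $\ep$ times a value at level $D-1$, so $V$ is bounded. Write $\Delta_j(D;a,b)=r^D\hat\Delta_j(D,b)$. By construction $\hat\Delta_-(D,b)=0$ for $D\geq1$. Next, $\gamma(0,b)=1$ and $r\Real(\gamma(1,+)\bar\om)=-\frac12$. So $r\phi(1,+)=c_1+\frac12+\ep w=w-\frac32$, and all three slacks vanish at $D=0$. It remains to consider the steps $0$ and $+$ when $D\geq1$.

\subsection*{\boldmath $r\geq\frac35$: $\Delta_0\geq0$}

From the definition of $\phi$,
\begin{align*}
\hat\Delta_0(D,b)&=\cosh\theta D-\Real\bigl[\gamma(D,b)(1-\bar\om)+\gamma(D,0)\bar\om\bigr]\\
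&=\cosh\theta D-1+\lambda(1-\cos\alpha D)+(1-\lambda)\bigl[(1-\cos\beta D)\Real Z_b-\sin(\beta D)\Imag Z_b\bigr],
\end{align*}
where $Z_b=1-\kappa_b(1-\bar\om)-v\bar\om$. Explicitly,
\[
Z_0=1-v,\qquad Z_+=1+\frac v2+i\frac{\sqrt3v(2+r)}{2r},\qquad
Z_-=1+\frac v2+\frac{3v}{2r}-i\frac{\sqrt3v(1-r)}{2r}.
\]
The case $b=0$ is clear. For $b=\pm$, consider
\[
\psi(D)=\cosh\theta D-1+\lambda(1-\cos\alpha D)+(1-\lambda)(1+\tfrac v2)(1-\cos\beta D).
\]
This is a convex function of real $D$, because $\alpha^2\leq\theta^2$ and $\beta^2\leq\theta^2/3$. As $\psi(0)=0$, we have $\psi(D)\geq D\psi(1)$. Also $|\sin\beta D|\leq D\sin\beta$ for integers $D\geq 1$. It follows that $\hat\Delta_0(D,\pm)\geq D\hat\Delta_0(1,+)$. Finally, \eqref{trig} and \eqref{par} give
\[
r\hat\Delta_0(1,+)=\tfrac32\lambda q^2-\tfrac12(1-\lambda)v(1-r)=0.
\]

\subsection*{\boldmath $r\geq\frac35$: $\Delta_+>0$}

Let $\tau(D,b)=\hat\Delta_+(D,b)-r\hat\Delta_+(D-1,-)$. Since $\hat\Delta_+(0,-)=0$, it suffices to prove $\tau(D,b)>0$ for $D\geq1$. Expanding $\phi$ gives
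\begin{align*}
\tau(D,b)=\delta\sinh\theta D-\Real\bigl[&\gamma(D,b)(\om-\bar\om)+r\gamma(D+1,+)\bar\om-r\gamma(D-1,-)\om\\
&+\ep\bigl(\gamma(D,-)-\gamma(D,+)\bigr)\bar\om\bigr].
\end{align*}
With $z=e^{-i\beta D}$, the square bracket equals
\[
i\sqrt3\,\bigl\{2\lambda qe^{-i\alpha D}+(1-\lambda)\bigl(v(1+z)+(\kappa_b+rv\bar\om)(1-z)\bigr)\bigr\}.
\]
Put $A=\sqrt3v(1+r)^2/(2r)$ and $B=3v(1+\ep)/(2r)$. For each of the three values of $b$ we get
\[
\tau(D,b)\geq\delta\sinh\theta D-2\sqrt3\lambda q|\sin\alpha D|-(1-\lambda)\bigl[A|\sin\beta D|+B(1-\cos\beta D)\bigr],
\]
with equality at $(D,b)=(1,+)$. Summing second differences shows that
\[
\sinh\theta D\geq D\sinh\theta+\tfrac13(D^3-D)(\cosh\theta-1)\sinh\theta.
\]
Using also $|\sin Dx|\leq D|\sin x|$ and $1-\cos Dx\leq D^2(1-\cos x)$, we obtain
\begin{equation}
\frac{\tau(D,b)}D\geq\tau(1,+)+(D^2-1)\frac{\delta^2(1-r)^2}{12\ep}-(D-1)(1-\lambda)B(1-\cos\beta).\label{tau}
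\end{equation}

We compare each term with $U=(1-\lambda)v(1-r)/(2r)=3\lambda q^2/(2r)$. By \eqref{trig},
\begin{gather*}
\delta\sinh\theta=\frac{\lambda\delta^2}{2r}+\frac{(1-\lambda)\delta^2}{2r}=U\bigl[3(1-q)^2+(1+r)(2+r)\bigr],\qquad
2\sqrt3\lambda q\sin\alpha=2U,\\
(1-\lambda)\bigl[A\sin\beta+B(1-\cos\beta)\bigr]=3U(1+r^2/s).
\end{gather*}
So $\tau(1,+)=U\Theta$, where $\Theta=3(1-q)^2+r^2+3r-3-3r^2/s$. Moreover,
\[
\frac{\delta^2}{12\ep}\geq\frac{(1+r)(2+r)}{6r}U\geq U,\qquad
(1-\lambda)B(1-\cos\beta)=\frac{3(1+\ep)}{2s}(1-r)U\leq1.05(1-r)U.
\]
Writing $x=(D-1)(1-r)$, we deduce from \eqref{tau} that
\[
\frac{\tau(D,b)}{DU}\geq\Theta+x^2+2(1-r)x-1.05x\geq\Theta-(r-0.475)^2.
\]
The right side increases with $r$, since $q$ decreases and $r^2/s$ has derivative at most 1. At $r=\frac35$ we have $\Theta>0.043$ and $(r-0.475)^2<0.016$. So $\tau>0$, which proves (ii) and (iii) for $r\geq\frac35$.

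\subsection*{\boldmath $r\leq\frac35$: the function $G$}

Now $0<\ep\leq0.36$. Put
\[
v=\frac{4\delta}{8+3\ep},\qquad y=v\bigl(\tfrac13+\tfrac34\ep\bigr),\qquad
f=v\bigl(\tfrac23-\tfrac34\ep\bigr),\qquad f'=v\bigl(\tfrac13-\tfrac34\ep\bigr),
\]
and let $t=\frac32v$ and $Y=\frac32y$. These numbers are positive, and
\begin{equation}
y+f=v,\qquad 2y+f'=\delta-v,\qquad Y=t(1+\ep)-\tfrac12\delta,\qquad t(2+\ep)=\tfrac32\delta+\tfrac14\ep t.\label{id}
\end{equation}
Write $1-v+v\bar\zeta=Ke^{-i\beta}$ with $K>0$, and put $C_n=Ke^{-i\beta n}$. Define
\[
\Gamma(n;a,b)=\begin{cases}
rC_n+rv(\om^{-a}+\om^{-b}),&3\nmid n,\\[3pt]
r(C_n-K+r)+y(1+\om^{-a}+\om^{-b})+1_{\{a=0\}}(f'+f\om^{-b}),&3\mid n.
\end{cases}
\]
Take $G(D;a,b)=r^{|D|-|a|-|b|}\,\Gamma(D-a-b;a,b)$, so that $G_k=u_{k-2}\Gamma(D_{k-2};d_{k-1},d_k)$.

Since $1_{\{a=0\}}=\frac13(1+\om^a+\om^{-a})$, we can write
\begin{align}
\Gamma={}&rKe^{-i\beta n}+rv(\om^{-a}+\om^{-b})
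+1_{\{3\mid n\}}\Bigl[(\ep+y+\tfrac13f'-rK)+(y-rv)(\om^{-a}+\om^{-b})\nonumber\\
&\qquad+\tfrac13f'(\om^a+\om^{-a})+\tfrac13f(1+\om^a+\om^{-a})\om^{-b}\Bigr].\label{expand}
\end{align}
All the weights here are nonnegative. Indeed $y-rv=\frac34v(r-\frac23)^2$, and from $K^2=1-v+v^2$ we find
\[
81(8+3\ep)^2\bigl[(\ep+y+\tfrac13f')^2-\ep K^2\bigr]=(4-9\ep)(64-236\ep+181\ep^2-9\ep^3).
\]
Both factors on the right decrease on $[0,0.36]$ and are positive at $0.36$. Furthermore $K^2-(r+v)^2=\delta-v(1+2r)=v(1-2r+\frac34r^2)>0$, so
\[
2r\cos(\pi/3-\beta)=r(1+v)/K<1.
\]
By \eqref{id}, $\Gamma(0;0,0)=1$. Property (i) now follows from \eqref{expand} and the observation at \eqref{tri}. As the weights in \eqref{expand} sum to 1, we also have
\begin{equation}
|\Gamma(n;a,b)|\leq1.\label{crude}
\end{equation}

We collect the estimates needed for (ii). Put $x=\frac12-v=11\ep/(16+6\ep)$, so that $0.6\ep\leq x\leq0.22$. Then $C_1=e^{-i\pi/6}(\frac{\sqrt3}2+ix)$, and so $\frac{\sqrt3}2\leq K\leq0.894$ and $15^\circ\leq\beta\leq30^\circ$. Directly from the definitions,
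\begin{equation}
\begin{gathered}
t\geq0.4229,\qquad 0.75-1.032\ep+0.34\ep^2\leq t\leq0.75-0.9\ep,\\
0.25\leq Y\leq0.27,\qquad \tfrac53\ep\leq r\leq0.6.
\end{gathered}\label{b1}
\end{equation}
Let $H_n=\Real(\zeta C_n)=K\cos(n\beta-60^\circ)$, $R=\Real C_2$ and $W=\Real(\om C_2)$. From $C_2=C_1^2/K$,
\[
R=\frac{H_2}2+\frac{3x}{2K},\qquad W=\frac{H_2}2-\frac{3x}{2K},\qquad
\tfrac{\sqrt3}2(1-2x^2)\leq H_2=\frac{\frac34-x^2}K\leq\tfrac{\sqrt3}2.
\]
In particular $R\leq0.434+1.74x$ and $W\leq0.434-1.67x$. Substituting $v=\frac12-x$ gives
\begin{equation}
\begin{gathered}
R-v\leq0.54,\qquad R+\tfrac12v\leq1,\qquad R+2v\leq1.44,\\
W-v\leq-0.066-0.4\ep,\qquad W+\tfrac12v\leq0.69-1.3\ep,\qquad W+2v\leq1.44-2.2\ep,\\
R+W-\tfrac12v\geq0.61,\qquad R+W+v\geq1.06.
\end{gathered}\label{b2}
\end{equation}
Lastly let $R'=\Real(C_3-K+r)$ and $W'=\Real(\om(C_3-K+r))$. Then $R'+W'=H_3-\frac12K+\frac12r$, and $H_3\geq\frac{\sqrt3}2K$. With $\varphi=\pi/6-\beta\geq x/K$, concavity of the cosine gives $\Real(\om C_3)=K\cos(\pi/6+3\varphi)\leq\frac{\sqrt3}2K-\frac32x$. Hence
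\begin{equation}
R'\leq r,\qquad W'\leq1.23-0.9\ep-\tfrac12r,\qquad \ep W'\leq0.23,\qquad R'+W'\geq0.316+\tfrac12r.\label{b3}
\end{equation}
The third bound follows from the second, since $\ep(1.23-1.7\ep)<0.23$.

\subsection*{\boldmath $r\leq\frac35$: the function $V$}

For $D\geq0$ write $V(D;a,b)=V^0_D+S(D;a,b)$, where
\[
V^0_D=\ep^Dw+\frac{1-\ep^D}{2\delta}+\frac{D\ep^D}2.
\]
Then $V_D^0=c_D+\ep V^0_{D-1}$ for $D\geq1$. Put
\[
m_D=c_D+V^0_{D+1}-V^0_D=\tfrac12-\tfrac12\ep^D(3+D\delta).
\]
This increases with $D$, and
\begin{equation}
\begin{gathered}
m_0=-1,\qquad m_1=\tfrac12-2\ep+\tfrac12\ep^2,\qquad m_2=\tfrac12-\tfrac52\ep^2+\ep^3,\\
m_3=\tfrac12-3\ep^3+\tfrac32\ep^4\geq\max\{0.385,\ \tfrac12-0.9\ep^2\},\qquad m_4\geq\tfrac12-0.37\ep^2.
\end{gathered}\label{b4}
\end{equation}
At a given state $(D;a,b)$ let $g_0=\Real G$, $g_+=\Real(\om G)$ and $h=\Real(\zeta G)=g_0+g_+$. The slacks are
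\begin{equation}
\begin{aligned}
\Delta_-&=h+\ep S(D-1;b,-)-S(D;a,b)\qquad(D\geq1),\\
\Delta_0&=c_D-g_0+S(D;b,0)-S(D;a,b),\\
\Delta_+&=m_D-g_++S(D+1;b,+)-S(D;a,b).
\end{aligned}\label{three}
\end{equation}

Put
\[
\mu=2.46\ep^2-0.4\ep,\qquad s=0.4-0.75\ep.
\]
We define $S$ by Table~\ref{t1}, and set $S=-s$ at every state with $D\geq2$ that is not in the table. The state $(0;+,+)$ is the mirror image of $(0;-,-)$. For each fixed $\ep$ the function $V$ is bounded, and $V(0;0,0)=w$. Because $S(1;a,+)=\frac12$, at $D=0$ we have $\Delta_-=h-\frac12-S$. The values of $g_0$ and $g_+$ in the table are read off from the definition of $\Gamma$, using \eqref{id}.

\begin{table}[p]
\[
\renewcommand{\arraystretch}{1.15}
\begin{array}{l|l|l|l}
\text{state}&g_0&g_+&S\\\hline
(0;a,b),\ ab\neq1&1&-\frac12&0\\
(0;-,-)&(R-v)/r&(W-v)/r&-0.09/\ep\\\hline
(1;a,+)&1-t&t-\frac12&\frac12\\
(1;+,0)&\ep+Y&-\frac12\ep&1-t-\frac12\ep\\
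(1;0,0)&\ep(1+t)&-\frac12\ep&\ep(t+\frac12)\\
(1;-,0)&r(R+\frac12v)&r(W-v)&\ep(t+\frac12)\\
(1;+,-)&1-t&t-\frac12&1-t-\frac12\ep\\
(1;0,-)&r(R+\frac12v)&r(W-v)&0.61r-0.09\\
(1;-,-)&R'&W'-Y/r&-0.05/\ep\\\hline
(2;+,+)&\ep&Y-\frac12\ep&t-m_1\\
(2;0,+)&\ep&\ep(t-\frac12)&1.05\ep\\
(2;-,+)&r(R-v)&r(W+\frac12v)&1.5\ep-0.4\ep^2\\
(2;+,0)&\ep&\ep(t-\frac12)&1.05\ep\\
(2;0,0)&r^3(R+2v)&r^3(W-v)&\mu\\
(2;-,0)&\ep R'+rY&\ep W'-rY&r^3\\
(2;+,-)&r(R-v)&r(W+\frac12v)&0.61r-0.09\\\hline
(3;+,+)&\ep(1-t)&\ep(2t-\frac12)&\ep(\frac12+\frac14t+2\ep-\ep^2)\\
(3;0,+)&r^3(R+\frac12v)&r^3(W+\frac12v)&\mu\\
(3;-,+)&\ep R'&\ep W'&r^3\\
(3;+,0)&r^3(R+\frac12v)&r^3(W+\frac12v)&\mu\\\hline
(4;+,+)&r^3(R-v)&r^3(W+2v)&\mu
\end{array}
\]
\caption{The values of $g_0$ and $g_+$, and the definition of $S$.}\label{t1}
\end{table}

\begin{table}[p]
\scriptsize
\[
\renewcommand{\arraystretch}{1.45}
\setlength{\arraycolsep}{2.5pt}
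\begin{array}{l|l|l|l}
\text{state}&\Delta_-\geq&\Delta_0\geq&\Delta_+\geq\\\hline
(0;a,b)&0&0&0\\
(0;-,-)&(.09-.14r-.5r^2+.9r^3)/\ep&(.09-.54r+r^2)/\ep&(.09-.39\ep+.66\ep^2)/\ep\\\hline
(1;a,+)&0&0&0\\
(1;+,0)&\ep t/4&0&.25-.982\ep+.84\ep^2\\
(1;0,0)&0&3f/2&.5-1.7\ep+1.4\ep^2\\
(1;-,0)&r(.61-1.25r+.9r^3)&(1-r)^2/2&.5-2.09\ep+2.06\ep^2\\
(1;+,-)&.16-.532\ep+.34\ep^2&\ep t/4&.1\ep^2\\
(1;0,-)&0&.59-1.61r+1.42r^2&.59-.61r-.5r^2\\
(1;-,-)&(.05-.27r+.226r^2+.5r^3)/\ep&(1-r)^2/2&.1\\\hline
(2;+,+)&0&.25-1.05\ep+\ep^2&0\\
(2;0,+)&\ep(.45-.5\ep)&.5-\ep&.5-.62\ep\\
(2;-,+)&r(.61-1.25r+.8r^3)&.5-.54r-.45r^2&.5-.69r-.9r^2+1.3r^3-.1r^4\\
(2;+,0)&.1\ep&.5-2.45\ep+2.96\ep^2&.5-1.7\ep+.86\ep^2+\ep^3\\
(2;0,0)&.05\ep^2&.5-1.44r^3&.5-2.5\ep^2\\
(2;-,0)&.2\ep&.338-1.6\ep+2.96\ep^2&.26-r^3\\
(2;+,-)&.04&.59-1.15r+r^3&.59-1.3r+2.3r^3-2.5r^4+r^6\\\hline
(3;+,+)&\ep(.227-.984\ep+\ep^2)&.5-1.59\ep+.46\ep^2+1.5\ep^3&.5-2.088\ep+2.485\ep^2-2\ep^3+1.5\ep^4\\
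(3;0,+)&.05\ep^2&.5-r^3&.385-.69r^3\\
(3;-,+)&.2\ep&.48-2r^3&.155-\ep+2.46\ep^2\\
(3;+,0)&.05\ep^2&.1+.55\ep-2.46\ep^2+.5\ep^3&.1+.736\ep-2.58\ep^2\\\hline
(4;+,+)&.05\ep^2&.1+.82\ep-2.46\ep^2&.1+.286\ep-1.51\ep^2
\end{array}
\]
\caption{Lower bounds on the slacks for $0<r\leq\frac35$. The rows are those of Table~\ref{t1}.}\label{t2}
\end{table}

\subsection*{\boldmath $r\leq\frac35$: $\Delta_j\geq0$ at the tabulated states}

Substitute Table~\ref{t1} in \eqref{three}, collect terms using \eqref{id}, and then apply \eqref{b1}--\eqref{b4}. The result is Table~\ref{t2}. For example, at $(3;+,+)$,
\[
\Delta_-=\ep\bigl(\tfrac34t+0.61r-0.09-2\ep+\ep^2\bigr)\geq\ep(0.227-0.984\ep+\ep^2).
\]
At the four states where $S=\mu$ we use $\Delta_-\geq1.06r^3-\ep s-\mu\geq0.05\ep^2$. For $\Delta_+$ at $(1;-,-)$ we use $r/2+1/(4r)>0.7$, which gives $g_+\leq0.53-0.9\ep$.

Every nonzero entry of Table~\ref{t2} is positive for $0<r\leq\frac35$. For the two cubics in the $\Delta_-$ column at $(0;-,-)$ and $(1;-,-)$, use $r^3\geq r^2-r/4$ and $r^3\geq0.6r^2-0.09r$ respectively. This leaves $0.09-0.365r+0.4r^2$ and $0.05-0.315r+0.526r^2$, which have negative discriminants. After its displayed factor $r$, $\ep$ or $1/\ep$ is removed, each other entry is of one of three kinds:
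\begin{itemize}
\item it is visibly positive;
\item it is a quadratic with negative discriminant;
\item it is decreasing or concave in the displayed variable, and positive at both ends of the range.
\end{itemize}

Table~\ref{t2} also gives (iii). The step $+$ from $(1;a,+)$ leads to $(2;+,+)$. From there the step $0$ has positive slack. The other two steps lead to $(1;+,-)$ and $(3;+,+)$, where all slacks are positive.

\subsection*{\boldmath $r\leq\frac35$: $\Delta_j\geq0$ at the other states}

The remaining states are $(2;0,-)$, $(2;-,-)$, $(3;0,0)$, $(3;-,0)$, the three states $(3;a,-)$, and all states with $D\geq4$ other than $(4;+,+)$. Each has $S=-s$, while $S\geq-s$ at every state with $D\geq2$.

We claim that $g_0,g_+\leq0.37$ at each remaining state. If $D-|a|-|b|\geq2$, this follows from \eqref{crude}. At $(2;-,-)$ and $(3;-,-)$ both numbers are at most $r(K-v)<0.37$. At $(3;+,-)$ they are $\ep R'$ and $\ep W'$. At $(2;0,-)$ they are
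\begin{equation}
g_0=\ep R'+r(\delta-t)\leq r(1-t)<0.35,\qquad g_+=\ep W'-\tfrac12r\delta<0.23.\label{20m}
\end{equation}
This proves the claim, and hence $\Delta_0\geq0$. It also gives $\Delta_+\geq0$. For $D\geq3$ this is because $m_D\geq0.385$. For $D=2$ the next state is $(3;-,+)$, and $m_2+r^3\geq0.39$.

For $\Delta_-\geq0$ it is enough to show
\begin{equation}
-h\leq s-0.05\quad\text{if }D=2,\qquad\qquad -h\leq\delta s\quad\text{if }D\geq3.\label{need}
\end{equation}
Let $n=D-a-b$, which is at least 3, and let $\ell\leq2$ be the number of $a,b$ that equal $-1$. Then $h=r^{n-2\ell}\Real(\zeta\Gamma)$. When $3\mid n$,
\begin{equation}
\Real(\zeta\Gamma)=r\bigl(H_n-\tfrac12K+\tfrac12r\bigr)+(1-\ell)Y+1_{\{a=0\}}\bigl(\tfrac12f'+f\Real(\zeta\om^{-b})\bigr).\label{mult}
\end{equation}

Suppose $n=3$. At $(2;0,-)$, \eqref{20m} and \eqref{b3} give $h\geq0.316r^2-r/4\geq-0.05$, which suffices as $s\geq0.13$. At the other remaining states with $n=3$, each term of \eqref{mult} is nonnegative.

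Suppose $n\geq4$. We have three bounds:
\begin{align*}
-h&\leq r^{n-3}(2v-H_n)^+&&\text{if }3\nmid n,\tag{a}\\
-h&\leq\ep\bigl(0.27-r(H_6-\tfrac12K+\tfrac12r)\bigr)^+&&\text{if $n=6$ and $r\geq0.4$},\tag{b}\\
-h&\leq r^{n-4}&&\text{always}.\tag{c}
\end{align*}
Bound (a) comes from the definition of $\Gamma$, and (c) from \eqref{crude}. Bound (b) follows from \eqref{mult}, since $f,Y\leq0.27$ when $r\geq0.4$.

We divide the range of $r$ into three parts. On each part we bound $v$, then bound $\beta$ from $\tan\beta=\sqrt3v/(2-v)$, and then bound $H_n=K\cos(n\beta-60^\circ)$, noting that $n\beta\geq60^\circ$. In (b) it is enough to use $H_6\geq0$ on the second part and $H_6\geq K/2$ on the third. The resulting upper bounds on $-h$ are as follows, with superscripts naming the bound used.
\[
\renewcommand{\arraystretch}{1.2}
\begin{array}{c|cc|cccccc|cc}
r&v\leq&\beta\leq&n=4&5&6&7&8&\geq9&\delta s\geq&s\geq\\\hline
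(0,.4]&.5&30^\circ&.227^{\rm a}&.16^{\rm a}&.16^{\rm c}&.064^{\rm c}&.026^{\rm c}&.011^{\rm c}&.235&.28\\
{[.4,.5]}&.4&24^\circ&.05^{\rm a}&.092^{\rm a}&.099^{\rm b}&.125^{\rm c}&.063^{\rm c}&.032^{\rm c}&.159&.21\\
{[.5,.6]}&.343&20^\circ&0^{\rm a}&.009^{\rm a}&.037^{\rm b}&.07^{\rm a}&.066^{\rm a}&.078^{\rm c}&.083&.13
\end{array}
\]
Each bound is at most both $\delta s$ and $s-0.05$. This proves \eqref{need}, and completes the proof of (i)--(iii) for all $0<\ep<1$.

\subsection*{Uniqueness}

Suppose $ET=w$, so that every summand in \eqref{main} vanishes. By (i) and \eqref{pos}, $E\om^{d_1}=0$ and
\begin{equation}
E\,\om^{\xi_1d_1+\cdots+\xi_kd_k+d_{k+1}}=0\qquad\text{whenever }\xi_k\in\{0,-1\}.\label{zero}
\end{equation}
By (iii) and its mirror image, almost surely a state with $D=0$ is never followed by the steps $(+,+)$ or $(-,-)$.

Assume inductively that $d_{2j}=-d_{2j-1}$ almost surely for $j\leq m$. Let $\mathcal F$ be generated by $d_1,\ldots,d_{2m}$, or equivalently by $d_1,\ldots,d_{2m-1}$. Put $(a,b)=(d_{2m+1},d_{2m+2})$. Applying \eqref{zero} with $k=2m$ and $k=2m+1$ gives
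\[
E[\om^a\mid\mathcal F]=E[\om^b\mid\mathcal F]=E[\om^{b-a}\mid\mathcal F]=0.
\]
By Fourier inversion, the conditional probability of a pair $(a,b)$ depends only on $a+b$ modulo 3. Since $D_{2m}=0$, the pairs $(+,+)$ and $(-,-)$ have probability zero. Their sums are the two nonzero residues. So $b=-a$, and $a$ is uniform given $\mathcal F$.

Thus $d$ has the same law as under \AW. By \eqref{pos}, $|E\om^{X_{2j-1}+X_{2j}}|=1$, so each $X_{2j-1}+X_{2j}$ is almost surely constant. Again by \eqref{pos}, every nontrivial character of $X_1,X_3,\ldots$ has mean zero, so these variables are independent and uniform. Hence $X$ is the \AW sequence plus a deterministic sequence. Conversely, adding a deterministic sequence leaves $d$ unchanged, so all these strategies are optimal. If the law of $X$ is invariant under $X\mapsto-X$, the constants are all zero and the strategy is \AW.

\subsection*{\boldmath $\ep=0$}

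This case is Weber's theorem, and it also follows from what we have proved. Take a strategy with $ET<\infty$ at $\ep=0$. Follow it for $k$ steps, and afterwards choose locations independently and uniformly. Writing $P_\ep$ for probabilities under the original strategy with overlooking probability $\ep>0$, we get
\[
\sum_{i<k}P_\ep(T>i)+\frac3{1-\ep}P_\ep(T>k)\geq\frac{5+\ep}{2(1-\ep)}.
\]
By \eqref{tail} these probabilities are polynomials in $\ep$. Letting $\ep\to0$ and then $k\to\infty$ gives $ET\geq\frac52$.\hfill\rule{9pt}{9pt}

\section{On discovery of the proof}

Weber's certificate for $\ep=0$ uses at most two terms of $d$ after the first nonzero one. That first nonzero term rules out one of the two initial offsets. With overlooking neither offset is ever ruled out. Their likelihood ratio is $\ep^{D_k}$, which suggested putting $D_k$ in the state. Once $G$ is chosen, the remaining task is a deterministic shortest path problem, and $V$ is a lower bound on its value function.

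For \eqref{main} to be tight, the characters that occur in $G_k\om^{d_{k+1}}$ must have mean zero under \AW. This holds if $G_k$ has no characters with $\xi_k=1$. The simplest candidate is
\[
\prod_{j\leq k}(1-q+q\om^{-d_j})=u_ke^{-i\alpha D_k},
\]
which is available when $\ep\geq\frac14$. It gives total slack $\frac32q^2$ on the path $(+,0,-)$, and $\frac12\delta^2-3q^2$ on the path $(+,+,-,-)$. The second quantity is negative once $\ep<3-\sqrt6$. The second term of $\gamma$ transfers slack from the first path to the second, and $\lambda$ is chosen to transfer all of it.

For smaller $\ep$ we needed a function that treats the last two steps specially. Its parameters were chosen to make the path $(+,0,0,-)$ tight, while keeping the weights in \eqref{expand} nonnegative. The decimal constants in Table~\ref{t1} have no special meaning; they are convenient values that satisfy the inequalities.

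\section{Further research}

\begin{enumerate}
\item For $\ep=0$ Weber also proved that \AW minimizes $E[\min\{T,k+1\}]$ for every $k$. Our argument bypasses these truncated problems. It therefore gives a direct proof that the value is $\frac52$, as asked for by Weber (2009a, Section 4, item 1). It does not decide whether \AW solves the truncated problems when $\ep>0$.

\item Uniqueness fails at $\ep=0$. After an unsuccessful block the players are certainly apart, so each may treat his current location as a new initial location. We have not classified the optimal strategies in that case.

\item The optimal strategy does not depend on $\ep$, so the players need not know $\ep$. Our certificate does depend on $\ep$, and changes form at $\ep=\frac9{25}$. A single construction for all $\ep$ might give a shorter proof.
\end{enumerate}

\subsection*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
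\item Anderson, E. J. and Weber, R. R. (1990). The rendezvous problem on discrete locations. \emph{J. Appl. Probab.} 27, 839--851.
\item Cembrano, J., Fischer, F. and Klimm, M. (2026a). Faster symmetric rendezvous I: finitely many locations. arXiv:2604.02058.
\item Cembrano, J., Fischer, F. and Klimm, M. (2026b). Faster symmetric rendezvous II: asymptotics. arXiv:2612.13935.
\item Delsarte, P. (1973). An algebraic approach to the association schemes of coding theory. \emph{Philips Res. Rep. Suppl.} 10.
\item Du, D. (2026). Anderson--Weber is not asymptotically optimal for symmetric rendezvous on complete graphs. arXiv:2612.11388.
\item Fan, J. (2009). \emph{Symmetric Rendezvous Problem with Overlooking}. Ph.D. thesis, University of Cambridge.
\item Weber, R. (2009a). The optimal strategy for symmetric rendezvous search on $K_3$. arXiv:0906.5447.
\item Weber, R. (2009b). The Anderson--Weber strategy is not optimal for symmetric rendezvous search on $K_4$. arXiv:0912.0670.
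\item Weber, R. (2012). Optimal symmetric rendezvous search on three locations. \emph{Math. Oper. Res.} 37, 111--122.
\end{list}

\end{document}
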